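# Hedge Algorithm and Localized Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n$ experts and $T$ rounds with losses in $[-1,1]$, Baes and Bürgisser obtain the regret bound $\sqrt{2T\ln n}$ when $T$ is known, and about $2\sqrt{T\ln n}$ when it is not. We construct a deterministic method whose regret against every mixture of $n\ge3$ experts is, at every time $T$, at most $\sqrt{2T\ln(1+nV/T)}+O(\sqrt{T\ln\ln(16n)})$. Here $V\le4T$ is the sum of the squared one-round regrets against that mixture, and the method knows neither $T$ nor $V$. For $\ln^2(nT)\le V\le T$, a finer version of the bound is minimax optimal up to a constant factor. Its leading constant is exact when, in addition, $nV/T\to\infty$. We make no claim about running time.

**Keywords:** Hedge Algorithm, Mirror Descent, Online Learning, Second-Order Regret Bounds, Log-Concavity

## 1 Introduction

The Hedge Algorithm of Freund and Schapire [11] spreads a unit budget over $n$ experts in each round of a repeated game. Baes and Bürgisser [1] analyzed it as a Mirror Descent Scheme. For $T$ rounds with losses in $[-1,1]$, they bounded the regret by $\sqrt{2T\ln n}$ when $T$ is known, and by about $2\sqrt{T\ln n}$ when it is not. The first bound is asymptotically optimal in the worst case [5]. Cai et al. [3] have recently attained it without knowledge of $T$, up to a remainder $O(\sqrt{T\ln\ln n})$.

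In this paper, we keep this leading constant and this remainder, and we reduce the number inside the logarithm. Let $R_T(u)$ be the regret against a mixture $u$ of experts, and let $V_T(u)$ be the sum of the squared one-round regrets against $u$. For $n\ge3$, a single method guarantees, for all $T$ and all $u$,

$$R_T(u)\le\sqrt{2T\ln\left(1+n\min\left\{1,\frac{V_T(u)}T\right\}\right)}+C\sqrt{T\ln\ln(16n)},\tag{1}$$

where $C$ is an absolute constant. Replacing the minimum by $1$ gives the bound of [3].

Our main result, Theorem 4.1, is finer than (1). Together with a lower bound, it determines the minimax regret against mixtures with $V_T(u)\le V$. For $\ln^2(nT)\le V\le T$, this regret is of order

$$\sqrt{T\ln\frac{2nV}{T}}\quad\text{if }V\ge\frac Tn,\qquad\qquad\sqrt{nV\ln\frac{2T}{nV}}\quad\text{if }V\le\frac Tn.\tag{2}$$

In the same range, it equals $(1+o(1))\sqrt{2T\ln(nV/T)}$ as $nV/T\to\infty$.

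The closest earlier results are second-order regret bounds. Up to $\ln\ln T$ terms, Squint [16] gives $O(\sqrt{\bar V\ln n}+\ln n)$ with $\bar V=\sum_ju_jV_T(e_j)$, and $\ln n$ can be replaced by a relative entropy; see also [10]. The quantity $\bar V$ does not register cancellations between the experts of a mixture. MetaGrad [9] registers them, but its bound $O(\sqrt{nV_T(u)\ln T}+n\ln T)$ is polynomial in $n$. One can also run Squint on all averages of $k$ experts, using Maurey's sampling argument as Gerchinovitz and Yu [13] do for the square loss. This gives, again up to $\ln\ln T$ terms,

$$O\left(\sqrt{(V_T(u)+T/k)B}+B\right),\qquad B=\ln\binom{n+k-1}{k}.$$

This route reaches the order (2) once $V$ exceeds $\min\{\sqrt T,n\}$ by logarithmic factors. It loses the leading constant, and for smaller $V$ the additive term $B$ prevents the right choice of $k$.

For example, let $T=n^{3/2}$, and let $u$ be the average of two experts whose losses nearly cancel, so that $\bar V$ is of order $T$ while $V_T(u)\le\sqrt n$. All the earlier bounds just listed are then of order at least $\sqrt{T\ln n}$. Theorem 4.1 gives $O(\sqrt T)$.

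Several of our ingredients come from earlier work. The first expression in (2) is the online counterpart of the localized Gaussian width of a convex hull [2, 14]. Dadush, Jiang, and Reis [7] start Mirror Descent from many points to obtain covering estimates, and Cover and Ordentlich [6] use the integral over the simplex that we need. Quadratic surrogate losses and aggregation with several learning rates are taken from [9, 12, 16], and the refreshing of weights from [15]. To our knowledge, a fine grid of tunings is also the device that removes the horizon in [3].

The additional step is to average entropic schemes over all their prox-centers and to show that the averaged points concentrate. Concentration permits surrogate learning rates much larger than one, and this removes the additive term $B$.

The result has two limitations. The method involves integrals over the simplex and countably many auxiliary schemes, and we do not study its running time. Also, when $T$ is known and $V_T(u)$ is of order $T$, the bound of [1] has the same leading term as (1) and no remainder.

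Section 2 fixes the setting. In Section 3, we analyze the averaged scheme for fixed parameters. We remove the parameters and prove the main theorem in Section 4. Section 5 contains the lower bounds. The estimate of an integral is deferred to the Appendix.

## 2 The Hedge Algorithm and its guarantees

### 2.1 The repeated game

Throughout, $n\ge3$, and $\Delta_n$ is the standard simplex with vertices $e_1,\dots,e_n$. We write $y_+:=\max\{y,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

In round $t=1,2,\dots$, we choose $x_t\in\Delta_n$. Then a loss vector $g_t\in[-1,1]^n$ is revealed, and it may depend on $x_t$. For $u\in\Delta_n$, we set

$$r_t(u):=\langle g_t,x_t-u\rangle\in[-2,2],\qquad R_T(u):=\sum_{t=1}^Tr_t(u),\qquad V_T(u):=\sum_{t=1}^Tr_t(u)^2.$$

The losses $\ell\in[-\mu,\rho]^n$ of [1] reduce to this setting through $g=(2\ell+(\mu-\rho)\mathbf 1)/(\mu+\rho)$. Regrets in the original units are $(\mu+\rho)/2$ times ours.

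**Theorem 2.1 (Sections 4.4 and 4.5 in [1])** *The Hedge Algorithm with learning rate $\sqrt{2\ln(n)/T}$ satisfies $R_T(u)\le\sqrt{2T\ln n}$ for all $u\in\Delta_n$. A variant that does not use $T$ satisfies, for all $T$ and $u$,*

$$R_T(u)\le\left(\sqrt{2T-1}+\frac1{1+\sqrt3}\right)\sqrt{2\ln n}.$$

■

### 2.2 Tools from Convex Analysis

Let $\Delta_n^\circ$ be the relative interior of $\Delta_n$, and let $\pi$ be the uniform probability measure on it. For $v\in\Delta_n$ and $w\in\Delta_n^\circ$, define

$$d(v):=\sum_jv_j\ln(nv_j)\in[0,\ln n],\qquad D(v\|w):=\sum_jv_j\ln\frac{v_j}{w_j}\ge0.$$

The function $D$ is jointly convex. Both $d$ and $D(\cdot\|w)$ are $1$-strongly convex for the $1$-norm. In particular, $v\mapsto d(v)-\frac12\langle g,z-v\rangle^2$ is convex for all $g\in[-1,1]^n$ and $z\in\Delta_n$.

**Theorem 2.2 (Prékopa [18])** *Let $\Psi:\mathbb R\times\Delta_n^\circ\to\mathbb R$ be convex, and assume that $I(\lambda):=\int e^{-\Psi(\lambda,w)}d\pi(w)$ is finite for every $\lambda$. Then $\ln I$ is concave.* ■

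The term $\ln n$ in Theorem 2.1 is the maximum of the prox-function $d$. In our bounds, its role is played by the *truncated entropy*

$$H(u,s):=\sum_{j=1}^nu_j\ln\big(1+n\min\{u_j,s\}\big)\le\ln(1+ns),\qquad s>0.$$

## 3 Averaging over the prox-center

### 3.1 The scheme

The Hedge Algorithm minimizes the accumulated losses plus a multiple of $D(\cdot\|w)$, where the prox-center $w$ is the uniform vector. We run a scheme of this type from every prox-center and average the results.

The scheme has two real parameters $k,\eta>0$. We set

$$\theta:=k\eta,\qquad\delta:=k\eta^2,\qquad\Lambda:=\ln(e+\delta^{-2}),\qquad\gamma_0:=\frac{\min\{\theta,1\}}8.$$

One-round regrets are evaluated through the utility

$$\psi(y):=\tfrac14-\left(\tfrac12-y\right)_+^2.$$

This function is concave and non-decreasing. It satisfies $\psi(y)\ge y-y^2$, with equality for $y\le1/2$. Define

$$F_t(v,w):=kD(v\|w)+32\Lambda\theta^2d(v)-\sum_{\tau<t}\psi(\theta r_\tau(v)).$$

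The function $F_t$ is jointly convex, and it is $k$-strongly convex in $v$.

**Algorithm 3.1** *Select $k,\eta>0$.*

**for** $t\ge1$,

- *For every $w\in\Delta_n^\circ$, let $v_t(w)$ be the minimizer and $\Phi_t(w)$ the minimum of $F_t(\cdot,w)$ on $\Delta_n$.*
- *Set $Z_t:=\int e^{-\Phi_t}d\pi$ and recommend $z_t:=Z_t^{-1}\int v_te^{-\Phi_t}d\pi$.*
- *Observe the point $x_t$ that is played and the loss vector $g_t$.*

**end** ■

The minimizer is unique, and hence continuous in $w$. Since $\Phi_t$ is finite and bounded below, $0<Z_t<\infty$.

In this section, the played points $x_t\in\Delta_n$ are arbitrary. We write $\xi_t:=r_t(z_t)$ for the one-round regret against the recommendation, and $E_t$ for the expectation under $Z_t^{-1}e^{-\Phi_t}d\pi$.

### 3.2 The averaged points concentrate

**Lemma 3.1** *Let $Y(w):=\theta\langle g_t,z_t-v_t(w)\rangle$ and $\nu:=1/(32\Lambda)$. Then $E_tY=0$, and $E_te^{\lambda Y}\le e^{\nu\lambda^2/2}$ for every $\lambda\in\mathbb R$.*

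**Proof**
The mean vanishes by the definition of $z_t$. Put $y(v):=\theta\langle g_t,z_t-v\rangle$. The coefficient of $d$ in $F_t$ is $\theta^2/\nu$, so $F_t(v,w)-y(v)^2/(2\nu)$ is jointly convex by Subsection 2.2. Therefore

$$F_t(v,w)-\lambda y(v)+\frac{\nu\lambda^2}2=\left(F_t(v,w)-\frac{y(v)^2}{2\nu}\right)+\frac{(y(v)-\nu\lambda)^2}{2\nu}$$

is convex in $(\lambda,v,w)$. Its minimum $\Psi(\lambda,w)$ over $v$ is convex as well. By Theorem 2.2, the function

$$J(\lambda):=\ln\int e^{-\Psi(\lambda,w)}d\pi(w)-\ln Z_t$$

is concave, and $J(0)=0$. Inserting $v=v_t(w)$ and using Jensen's inequality, we get

$$J(\lambda)\ge\ln E_te^{\lambda Y}-\frac{\nu\lambda^2}2\ge-\frac{\nu\lambda^2}2.\tag{3}$$

For $\varepsilon>0$, concavity and (3) give $J(\lambda)\le-J(-\varepsilon\lambda)/\varepsilon\le\varepsilon\nu\lambda^2/2$. Thus $J\le0$, and the first inequality of (3) proves the claim. ■

The next lemma controls one iteration. It places no upper bound on $\theta$.

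**Lemma 3.2** *With $\beta:=1/(1+2\delta)$, we have*

$$\ln\frac{Z_{t+1}}{Z_t}\le\beta\left(\theta(\xi_t-\gamma_0\xi_t^2)+\frac\delta2+\delta^2\right).$$

**Proof**
Let $b:=\theta\xi_t$ and $X:=\theta r_t(v_t(w))=b+Y$. For $v\in\Delta_n$ and $y:=\theta r_t(v)$, strong convexity yields

$$F_t(v,w)-\Phi_t(w)\ge\frac k2\|v-v_t(w)\|_1^2\ge\frac{(y-X)^2}{2\delta}.$$

Consequently,

$$\Phi_t(w)-\Phi_{t+1}(w)\le\max_{y\in\mathbb R}\left\{\psi(y)-\frac{(y-X)^2}{2\delta}\right\}=\frac14-\beta\left(\frac12-X\right)_+^2=\beta\left(\psi(X)+\frac\delta2\right).$$

As $\beta\le1$, Jensen's inequality gives $\ln(Z_{t+1}/Z_t)\le\beta(\delta/2+\ln E_te^{\psi(X)})$. We claim that

$$\ln E_te^{\psi(X)}\le b-\tfrac14\min\{b^2,|b|\}+\delta^2.\tag{4}$$

1. Suppose that $b\ge-1/4$. The inequality $y-y^2\le\ln(1+y)$ on $[-1/2,1/2]$ and the monotonicity of $\psi$ show that $e^{\psi(y)}\le1+\max\{y,-1/2\}$ for all $y$. Hence $E_te^{\psi(X)}\le1+b+E_t(-Y-1/4)_+$. By Lemma 3.1 and Chernoff's bound,
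$$E_t\left(-Y-\tfrac14\right)_+\le\int_{1/4}^\infty e^{-y^2/(2\nu)}dy\le4\nu e^{-\Lambda}\le\frac{\delta^2}8.$$
Since $1+b\ge3/4$, the left-hand side of (4) is at most $\ln(1+b)+\delta^2$. Finally, $b-\ln(1+b)=\int_0^b\frac y{1+y}dy\ge\frac14\min\{b^2,|b|\}$.

2. Suppose that $b<-1/4$. By concavity, $\psi(X)\le b-b^2+(1-2b)Y$. We have $1-2b\le6|b|$ and $\nu\le1/32$, so Lemma 3.1 gives
$$\ln E_te^{\psi(X)}\le b-b^2+18\nu b^2\le b-b^2/4.$$

This proves (4). Since $|\xi_t|\le2$, we have $\frac14\min\{b^2,|b|\}\ge\theta\gamma_0\xi_t^2$, and the lemma follows. ■

### 3.3 A guarantee for fixed parameters

The price of competing with $u$ is

$$B_k(u):=-\ln\int e^{-kD(u\|w)}d\pi(w).$$

We show in the Appendix that

$$B_k(u)\le k\big(1+H(u,1/k)\big)\qquad\text{and}\qquad B_k(u)\le n+n\ln(1+k/n).\tag{5}$$

**Theorem 3.1** *Let $u\in\Delta_n$, and let $a_1,\dots,a_T$ be real numbers with $a_t\le r_t(u)$. Then*

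$$\sum_{t=1}^Ta_t\le\frac{B_k(u)}\theta+\left(\frac12+\delta\right)\eta T+\theta\left(\sum_{t=1}^Ta_t^2+32\Lambda\ln n\right)+\left(\sum_{t=1}^T(\xi_t-\gamma_0\xi_t^2)\right)_+.\tag{6}$$

**Proof**
We have $\Phi_{T+1}(w)\le F_{T+1}(u,w)$ and $\psi(\theta r_t(u))\ge\psi(\theta a_t)\ge\theta a_t-\theta^2a_t^2$. Thus

$$\ln Z_{T+1}\ge\theta\sum_ta_t-\theta^2\sum_ta_t^2-32\Lambda\theta^2\ln n-B_k(u).$$

On the other hand, $Z_1\le1$ and $0<\beta\le1$. Summing Lemma 3.2 gives

$$\ln Z_{T+1}\le\theta\Big(\sum_t(\xi_t-\gamma_0\xi_t^2)\Big)_++\left(\tfrac12+\delta\right)\delta T.$$

We combine the two estimates, divide by $\theta$, and use $\delta/\theta=\eta$. ■

## 4 One method serves all horizons and all mixtures

### 4.1 Aggregating the schemes

We run one copy of Algorithm 3.1 for every pair $(i,\eta)$, where $i\in\mathbb Z$ and $\eta$ is an integer power of $2^{1/(2+|i|)}$. This copy uses $k=n2^{-i}$.

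A *label* $\iota=(i,\eta,\gamma)$ consists of a copy and a rate $\gamma\in\{2^{-2},2^{-3},\dots\}$. We write $z_t^\iota$ for the recommendation of its copy and $\gamma_\iota$ for its rate. For $N\ge1$, let $\omega_N$ be the probability distribution on labels proportional to

$$(2+|i|)^{-3}\exp\big(-|\ln(\eta^2N)|-|\ln(\gamma^2N)|\big).\tag{7}$$

For fixed $i$, the exponential factor sums over $\eta$ and $\gamma$ to at most $C(2+|i|)$, by comparison with geometric series. Hence the total mass of (7) is at most $C$, and $\omega_N(\iota)$ is at least $c$ times (7).

**Algorithm 4.1 (Localized Hedge Algorithm)** *Set $q:=\omega_1$.*

**for** $t\ge1$,

- *If $t\in\{1,2,4,\dots\}$, replace $q$ by $(q+\omega_t)/2$.*
- *Play $x_t:=\sum_\iota\gamma_\iota q(\iota)z_t^\iota\big/\sum_\iota\gamma_\iota q(\iota)$.*
- *Observe $g_t$ and pass $(x_t,g_t)$ to all copies.*
- *Multiply each $q(\iota)$ by $1+\gamma_\iota r_t(z_t^\iota)$.*

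**end** ■

The multipliers lie in $[1/2,3/2]$, and the choice of $x_t$ gives $\sum_\iota\gamma_\iota q(\iota)r_t(z_t^\iota)=0$. So $q$ remains a probability distribution, and all the series converge.

**Lemma 4.1** *Fix a copy $(i,\eta)$, let $\xi_t$ be the one-round regret against its recommendation, and put $\zeta(N):=1+\ln(2+|i|)+|\ln(\eta^2N)|$.*

*(a) For every power of two $N$ with $1\le N\le T$ and every rate $\gamma$,*

$$\sum_{t=N}^T(\xi_t-\gamma\xi_t^2)\le\frac C\gamma\left(\zeta(N)+|\ln(\gamma^2N)|+\ln\frac TN\right).$$

*(b) For all $T'\le T$, we have $\sum_{t\le T'}\xi_t\le C\sqrt{T\zeta(T)}$.*

**Proof**
When $x_N$ is played, the label $\iota=(i,\eta,\gamma)$ has weight at least $\omega_N(\iota)/2$. Up to round $T$, there are at most $\log_2(T/N)$ further refreshing steps, and each keeps at least half of the weight. Thus

$$1\ge\frac{N\omega_N(\iota)}{2T}\prod_{t=N}^T(1+\gamma\xi_t).$$

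Taking logarithms and using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ proves (a).

For (b), consider the rounds $N\le t\le\min\{2N-1,T'\}$, where $N$ is a power of two. If $N\le16\zeta(N)$, their contribution is at most $2N\le8\sqrt{N\zeta(N)}$. Otherwise, there is a rate $\gamma$ with $\zeta(N)/4\le\gamma^2N\le\zeta(N)$. By (a), the contribution is then at most $4\gamma N+C\zeta(N)/\gamma\le C\sqrt{N\zeta(N)}$. Since $\zeta(N)\le\zeta(T)+\ln(T/N)$, the sum over the powers of two $N\le T$ is at most $C\sqrt{T\zeta(T)}$. ■

### 4.2 The main theorem

The basic case of the next statement is $a_t=r_t(u)$, which bounds $R_T(u)$ in terms of $V_T(u)$. If $g_t$ is a subgradient of a convex loss $f_t$ at $x_t$, one may also take $a_t=f_t(x_t)-f_t(u)$.

**Theorem 4.1** *Let $n\ge3$, and run Algorithm 4.1 on any sequence of losses in $[-1,1]^n$. Let $T\ge1$, $u\in\Delta_n$, and $a_t\le r_t(u)$ for $1\le t\le T$. Let*

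$$W\ge\sum_{t=1}^Ta_t^2+\ln^2(nT),\qquad s:=W/T.$$

*Then*

$$\sum_{t=1}^Ta_t\le\sqrt{2T\,H(u,s)}+C\sqrt{T\ln\ln(16+ns)}.\tag{8}$$

*If $W\le T/n$, we also have*

$$\sum_{t=1}^Ta_t\le C\sqrt{nW\ln\frac{2T}{nW}}.\tag{9}$$

**Proof**
Inequality (6) holds for every copy, so it suffices to select a good one. Note that $W\ge1$.

*Proof of (8).* The right-hand side is non-decreasing in $W$. If $W>4T+\ln^2(nT)$, we can replace $a_t$ by $r_t(u)$ and $W$ by $4T+\ln^2(nT)$. We may therefore assume that $s\le4+\ln^2(nT)$.

Put $L:=\ln(16+ns)$, so that $\ln L\ge1$, and choose $i:=\lceil\log_2(L^2(1+ns))\rceil$. Then

$$L\le2+i\le CL,\qquad k\le\frac T{WL^2},\qquad\frac nk\le2L^2(1+ns).$$

The last inequality implies $1+n\min\{u_j,1/k\}\le3L^2(1+n\min\{u_j,s\})$ for every $j$. By (5),

$$B_k(u)\le kQ,\qquad\text{where }Q:=H(u,s)+1+\ln(3L^2)\in[1,CL].$$

Choose $\eta$ in the grid with $\sqrt{2Q/T}\le\eta\le2^{1/L}\sqrt{2Q/T}$. Then $2\le\eta^2T\le CL$, and

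$$\frac1{L^2(1+s)T}\le\delta\le\frac CL.$$

The lower bound on $\delta$ gives $\Lambda\le C\ln(nT)$, so that $\Lambda\ln n\le CW$. The terms of (6) now satisfy

$$\frac{B_k(u)}\theta+\frac{\eta T}2\le2^{1/L}\sqrt{2QT}\le\sqrt{2T\,H(u,s)}+C\sqrt{T\ln L},$$

$$\delta\eta T+\theta\Big(\sum_ta_t^2+32\Lambda\ln n\Big)\le\frac{C\eta T}L+Ck\eta W\le\frac{C\eta T}L\le C\sqrt T.$$

Finally, $\zeta(T)\le C\ln L$. By Lemma 4.1(b), the last term of (6) is at most $C\sqrt{T\ln L}$. This proves (8).

*Proof of (9).* Choose $i:=\lceil\log_2(ns)\rceil\le0$. Then $k\ge n$ and $T/(2W)\le k\le T/W$. Put $B:=n+n\ln(1+k/n)$. We have

$$B_k(u)\le B,\qquad1\le\ln k\le B\le2k,\qquad B\le Cn\ln\frac{2T}{nW}.$$

It thus suffices to bound (6) by $C\sqrt{BW}$. Choose $\eta$ in the grid with $\sqrt{B/W}\le\theta\le2\sqrt{B/W}$. Then $\delta=\theta^2/k\in[1/T,8]$, and again $\Lambda\ln n\le CW$. Moreover, $\eta T=\theta T/k\le2\theta W$. So the first three terms of (6) sum to at most $B/\theta+C\theta W\le C\sqrt{BW}$.

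For the last term, let $N$ be the largest power of two not exceeding $W$, and let $\gamma$ be the rate in $(\gamma_0/2,\gamma_0]$. We have

$$|i|\le\log_2k,\qquad\frac B{2k^2}\le\eta^2N\le\frac{4B}{k^2},\qquad c\le\gamma^2N\le4B,\qquad\frac TN\le4k.$$

Hence $\zeta(N)$, $|\ln(\gamma^2N)|$, and $\ln(T/N)$ are all at most $C\ln k$. We apply Lemma 4.1(b) to the rounds $t<N$, and Lemma 4.1(a) to the others:

$$\sum_{t=1}^T(\xi_t-\gamma_0\xi_t^2)\le C\sqrt{W\ln k}+C\left(1+\frac1\theta\right)\ln k\le C\sqrt{BW}.$$

The last step uses $\ln k\le B$ and $\ln k\le\ln T\le\sqrt W$. ■

### 4.3 Consequences

We first derive (1), in a slightly more general form.

**Corollary 4.1** *In the setting of Theorem 4.1, let $V:=\sum_ta_t^2$. Then*

$$\sum_{t=1}^Ta_t\le\sqrt{2T\ln\big(1+n\min\{1,V/T\}\big)}+C\sqrt{T\ln\ln(16n)}.$$

**Proof**
If $V>4T$, we replace $a_t$ by $r_t(u)$. If $V\le1$, the Cauchy–Schwarz inequality gives $\sum_ta_t\le\sqrt T$. So let $1\le V\le4T$, and take $W:=V+\ln^2(nT)$.

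For $T\le n^2$, we have $W\le10V\ln^2n$. For $T>n^2$, we have $n\ln^2(nT)/T\le C$. In both cases,

$$1+ns\le C\ln^2(n)\big(1+n\min\{1,V/T\}\big).$$

We insert this into (8) and use $H(u,s)\le\ln(1+ns)$. ■

The analysis of [1] rests on the weighted regret $\max_u\sum_t\lambda_tr_t(u)$. For this quantity, we obtain a gain against all experts and on every loss sequence. Moving the unit weights by a Euclidean distance $h$ divides the effective number of experts by $h^2$.

**Corollary 4.2** *Run Algorithm 4.1 for $T$ rounds, and let $h\ge1$. There are weights $\lambda_t\ge0$, depending on the whole loss sequence, such that $\sum_t(\lambda_t-1)^2\le h^2$ and*

$$\max_{u\in\Delta_n}\sum_{t=1}^T\lambda_tr_t(u)\le\sqrt{2T\ln(1+n/h^2)}+C\sqrt{T\ln\ln(16n)}.$$

**Proof**
Let $A$ be the convex set of all $a\in\mathbb R^T$ for which some $u\in\Delta_n$ satisfies $a_t\le r_t(u)$ for all $t$. The value $\sup_{a\in A}\langle\lambda,a\rangle$ is the weighted regret if $\lambda\ge0$, and it is infinite otherwise. By the minimax theorem,

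$$\min_{\|\lambda-\mathbf 1\|_2\le h}\ \sup_{a\in A}\langle\lambda,a\rangle=\sup_{a\in A}\Big\{\sum_ta_t-h\|a\|_2\Big\}.$$

Corollary 4.1 gives $\sum_ta_t\le C\sqrt{T\ln n}$ on $A$. The expression in braces can therefore be positive only if $\|a\|_2^2/T\le C\ln(n)/h^2$. For such $a$, Corollary 4.1 yields the stated bound. ■

For instance, let $T\ge n$ and $h=\sqrt n/\ln n$. The weights then differ from $1$ by at most $1/\ln n$ in root mean square, and the weighted regret is $O(\sqrt{T\ln\ln(16n)})$.

**Remark 4.1** *The Hedge Algorithm itself does not satisfy (1). Let $T\ge n$, let $\eta=\sqrt{2\ln(n)/T}$ be its learning rate, and take $g_t=-\varepsilon e_1$ with $\varepsilon=\ln(n-1)/(\eta T)$. The weight of the first expert stays below $1/2$. Hence $R_T(e_1)\ge\varepsilon T/2\ge c\sqrt{T\ln n}$, although $V_T(e_1)\le\varepsilon^2T\le\ln n$.* ■

## 5 How small can the localized regret be?

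Define

$$\mathcal R(n,T,V):=\inf\ \sup\big\{R_T(u):\ g_1,\dots,g_T\in[-1,1]^n,\ u\in\Delta_n,\ V_T(u)\le V\big\},$$

where the infimum runs over all deterministic methods, which may know $T$ and $V$. As in [5], we use random losses. Here we must also keep $V_T(u)$ small, whatever the method plays.

**Lemma 5.1** *Suppose that, given the past, each of $g_1,\dots,g_T$ is a sum of orthonormal vectors with independent uniform signs. For every fixed finite set $\mathcal Y$ of Euclidean unit vectors,*

$$E\max_{y\in\mathcal Y}\sum_t\langle g_t,y\rangle^2\le2T+4\ln|\mathcal Y|.$$

*Moreover, $E\max_{\|y\|_2=1}\sum_t\langle g_t,y\rangle^2\le C(T+n)$.*

**Proof**
Fix a unit vector $y$. Given the past, $Ee^{\lambda\langle g_t,y\rangle}\le e^{\lambda^2/2}$. Averaging over a centered Gaussian $\lambda$ of variance $1/2$ gives $Ee^{\langle g_t,y\rangle^2/4}\le\sqrt2$. Therefore

$$E\max_{y\in\mathcal Y}\exp\Big(\frac14\sum_t\langle g_t,y\rangle^2\Big)\le|\mathcal Y|\,2^{T/2},$$

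and Jensen's inequality proves the first claim. For the second, take a $1/2$-net of the sphere with at most $5^n$ points. The maximum over the sphere is at most four times the maximum over the net. ■

**Theorem 5.1**

*(a) If $\ln^2n\le V\le T$ and $nV/T\to\infty$, then $\mathcal R(n,T,V)\ge(1-o(1))\sqrt{2T\ln(nV/T)}$.*

*(b) If $n\ge3$, $V\ge1$, and $T_*:=\min\{T,nV\}$, then $\mathcal R(n,T,V)\ge c\sqrt{T_*\ln(2T/T_*)}$.*

**Proof**
We fix a method.

*(a)* Let $k:=\lceil24T/V\rceil$. Then $n/k\to\infty$, $\ln(n/k)\sim\ln(nV/T)$, and $\ln n=o(T)$. Draw independent uniform signs $\epsilon_{t,j}$. Set $g_{t,j}:=\epsilon_{t,j}$ if $x_{t,j}\le1/k$, and $g_{t,j}:=0$ otherwise. At most $k$ coordinates are set to zero in each round, and $E\langle g_t,x_t\rangle^2\le1/k$.

Let $S_j:=\sum_t\epsilon_{t,j}$, and let $u$ be uniform on $k$ indices with the smallest values of $S_j$. With $M:=\sum_t(\epsilon_t-g_t)$, we have

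$$R_T(u)=-\langle S,u\rangle+\sum_t\langle g_t,x_t\rangle+\langle M,u\rangle.$$

Martingale increments are orthogonal, so the second term has second moment at most $T/k$. Likewise, $E\langle M,u\rangle^2\le E\|M\|_2^2/k\le T$.

Fix $\varepsilon\in(0,1/2)$ and put $y:=(1-\varepsilon)\sqrt{2\ln(n/k)}$. Since $y\to\infty$ and $y=o(\sqrt T)$, the moderate deviation principle (Theorem 3.7.1 in [8]) states that

$$P[S_j\le-y\sqrt T]=\exp\big(-(1+o(1))y^2/2\big).$$

The number of indices with $S_j\le-y\sqrt T$ is thus binomial, and its mean divided by $k$ tends to infinity. By Chebyshev's inequality, it is at least $k$ with probability tending to one. It follows that $R_T(u)\ge(1-2\varepsilon)\sqrt{2T\ln(n/k)}$ with probability tending to one.

The unit vector $\sqrt k\,u$ takes at most $n^k$ values. By Lemma 5.1, for large $n$,

$$EV_T(u)\le\frac{2T}k+\frac2k(2T+4k\ln n)\le\frac V4+8\ln n\le\frac V2.$$

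Hence $V_T(u)\le V$ with probability at least $1/2$, and some outcome has both properties.

*(b)* Select $m:=\lfloor n/3\rfloor$ disjoint blocks of three coordinates. For block $b$, let $\Pi_b$ be the plane of vectors that are supported on it and have sum zero. We use $K:=1+\lfloor\log_{32}(T/T_*)\rfloor$ phases, and for $0\le p<K$ we set

$$T_p:=\lceil16^pT_*/K\rceil,\qquad\sigma_p:=\frac{4^{-p}}{2n}.$$

Phase $p$ lasts $T_p$ rounds. The total length is $\lceil T_*\rceil\le T$ if $K=1$, and at most $16^{K-1}T_*+K\le32^{K-1}T_*\le T$ otherwise. The remaining rounds have zero losses.

Let $u^0$ be the uniform vector. In round $t$ of phase $p$, choose in each plane $\Pi_b$ a unit vector orthogonal to $x_t-u^p$. Let $g_t$ be the sum of these $m$ vectors with independent uniform signs. At the end of the phase, let $M_{p,b}$ be the component in $\Pi_b$ of the sum of its losses, and put

$$u^{p+1}:=u^p-\sigma_p\sum_b\frac{M_{p,b}}{\|M_{p,b}\|_2},$$

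omitting the terms with $M_{p,b}=0$. Since $\sum_p\sigma_p\le1/n$, the point $u:=u^K$ belongs to $\Delta_n$.

In phase $p$, we have $r_t(u)=\langle g_t,u^p-u\rangle$. As $\sum_{p'>p}\sigma_{p'}\le\sigma_p/3$, it follows that

$$R_T(u)\ge R':=\frac23\sum_{p,b}\sigma_p\|M_{p,b}\|_2.$$

Each $M_{p,b}$ is the endpoint of a martingale with $T_p$ symmetric unit steps, so $E\|M_{p,b}\|_2^2=T_p$. A step from a point $M$ increases the expected fourth power of the norm by at most $6\|M\|_2^2+1$. Hence $E\|M_{p,b}\|_2^4\le3T_p^2$, and Hölder's inequality gives $E\|M_{p,b}\|_2\ge\sqrt{T_p/3}$.

We conclude that $ER'\ge c\sqrt{KT_*}$ and, by Minkowski's inequality, that $E(R')^2\le3(ER')^2$. By the Paley–Zygmund inequality, $R'\ge ER'/2$ with probability at least $1/12$.

Next, $\|u^p-u\|_2^2\le m(4\sigma_p/3)^2\le16^{-p}/n$. Applying Lemma 5.1 to each phase gives

$$EV_T(u)\le C\sum_p(T_p+n)\frac{16^{-p}}n\le C\left(\frac{T_*}n+1\right)\le CV.$$

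By Markov's inequality, some outcome satisfies both $R_T(u)\ge c\sqrt{KT_*}$ and $V_T(u)\le C_1V$, with an absolute constant $C_1\ge1$. These constants do not depend on the method. We can therefore carry out the construction with all losses multiplied by $C_1^{-1/2}$, which gives $V_T(u)\le V$. Finally, $K\ge c\ln(2T/T_*)$. ■

**Corollary 5.1** *Let $n\ge3$ and $\ln^2(nT)\le V\le T$. Then $\mathcal R(n,T,V)$ lies within absolute constant factors of (2). If moreover $nV/T\to\infty$, then*

$$\mathcal R(n,T,V)=(1+o(1))\sqrt{2T\ln(nV/T)}.$$

*Algorithm 4.1 attains these rates for all such $T$ and $V$ at once.*

**Proof**
For the upper bounds, apply Theorem 4.1 with $W=2V$. Use (9) if $2V\le T/n$, and (8) otherwise. For the lower bounds, use Theorem 5.1(a) when $nV/T$ exceeds a sufficiently large absolute constant, and Theorem 5.1(b) otherwise. ■

## 6 Appendix

### 6.1 The price of a mixture

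**Lemma 6.1** *For every $k>0$ and $u\in\Delta_n$,*

$$B_k(u)\le kH(u,1/k)+n\ln(1+k/n).$$

*In particular, both inequalities in (5) hold.*

**Proof**
Dirichlet's integral $\int\prod_jw_j^{ku_j}d\pi=\Gamma(n)\prod_j\Gamma(1+ku_j)/\Gamma(n+k)$ gives

$$B_k(u)=\ln\frac{\Gamma(n+k)}{\Gamma(n)}+\sum_{j:\,u_j>0}\big(ku_j\ln u_j-\ln\Gamma(1+ku_j)\big).$$

Since $(\ln\Gamma)'(x)\le\ln x$, the first term is at most

$$\int_n^{n+k}\ln x\,dx=k\ln(n+k)+n\ln(1+k/n)-k.$$

For $x>0$, we have $\Gamma(1+x)=E[U^x]$, where $U$ is a standard exponential variable. This is at least $x^xP[U\ge x]=(x/e)^x$. By Jensen's inequality, it is also at least $e^{xE\ln U}\ge e^{-x}$. Thus $\ln\Gamma(1+x)\ge x\ln\max\{x,1\}-x$, and the $j$th summand is at most $ku_j(1+\ln\min\{u_j,1/k\})$. Altogether,

$$B_k(u)\le n\ln(1+k/n)+k\sum_{j:\,u_j>0}u_j\ln\big((n+k)\min\{u_j,1/k\}\big).$$

The argument of the last logarithm is at most $1+n\min\{u_j,1/k\}$, which proves the first claim. The two bounds in (5) follow from $n\ln(1+k/n)\le k$ and from $kH(u,1/k)\le k\ln(1+n/k)\le n$, respectively. ■
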